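# Bootstrapping Model-Based Controllers without Excitation under an Actuator Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—A model-based controller can be corrected online by fitting an affine residual model to a sliding window of its own data. The existing guarantee for this loop assumes that the data are exciting. We remove this assumption for a controller that minimizes its predicted acceleration error within the actuator limits. The plant must have as many inputs as outputs, drift by at most $\delta$ per step, keep an actuator margin $\gamma$, and start with error below $\gamma$. Its bounded, invertible input matrix may have any unknown and changing orientation. For small $\delta$, without probing or projection, the root mean square acceleration error on every window after warm-up is $\tilde O(\delta^{1/3})$, with high probability over polynomial horizons. For learning from noisy accelerations, this is optimal up to logarithms even if the input matrix is known. With long windows and correspondingly slow drift, the loop also recovers from well separated jumps smaller than $\gamma$, and no passive learner has a larger threshold. Under these margin conditions and fast sampling, the learner locally preserves an exponentially stable walking gait of the exact-model controller, up to an error that vanishes with the sampling period.**

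***Index Terms*—Model Learning for Control, Adaptive Control, Legged Robots**

## I. INTRODUCTION

A robot with an inaccurate model can try to repair it while moving. Sun et al. [1] do so by fitting the model's recent prediction errors with ridge regression, and passing the fit directly to the controller. Their 12 kg quadruped carries a 10 kg payload in this way. They describe the process as bootstrapping, and suggest that it can follow gradual changes but may fail from a poor start.

Our goal is to determine when bootstrapping works. The theorem in [1] leaves this open, because it is conditional on the smallest singular value of the matrix of recent inputs. The controller generates this matrix itself, and nearly constant inputs make it nearly singular. The learned input matrix then need not approach the true one. It can even lose rank, which is the classical singularity problem of adaptive control. The usual remedies are to inject probing signals, or to modify or constrain the estimate.

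We show that the actuator limits can replace these remedies. A constrained controller either meets its target according to the model, or applies an input on the boundary of the feasible set. If the plant has some spare authority, every boundary input is truly bad. As long as the window remembers one good input, the controller chooses the boundary only when its prediction there is badly wrong. Least squares makes few such mistakes per window, so good inputs keep entering the window. This argument never inverts the learned matrix, and loses nothing from one window to the next.

We first prove a finite-sample bound for slowly drifting square plants that start within their actuator margin (Theorem 1). We then prove that, for long windows, the same loop survives separated impacts within that margin, although its window mixes two different plants (Theorem 2). We apply these results to periodic walking (Theorem 3) and extend the first to state-dependent models (Theorem 4). Finally, we show that the rate is optimal up to logarithms, and that the thresholds are optimal among learners that do not probe (Theorems 5 and 6).

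### A. Related Work

*1) Online model learning:* Our learner is that of [1]. Richer residual models have since been used in legged locomotion ([2]). Constrained predictive control with forgetting has been observed numerically to generate its own excitation ([3]). Our proof does not need excitation to appear at all.

*2) Certainty equivalence:* Guo and Chen [4] handle an unknown gain in the self-tuning regulator by adjusting its estimate. Liu [5] recently removed the adjustment for time-invariant, single-input linear plants. Li [6] treats nonlinear plants, assuming that the estimated models have inverses with a common growth bound. These results are global and concern constant parameters. Ours need a margin, but allow a drifting matrix gain and singular estimates. The scalar, time-invariant, full-memory version of our loop goes back to Anderson and Taylor [7]. Lai and Robbins [8] showed that it can stick at an input limit with positive probability, and Theorem 1 gives conditions under which this trap is avoided. Keskin and Zeevi [9] study incomplete learning of one drifting parameter.

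*3) Unknown control directions:* Nussbaum gains ([10]) handle an unknown sign, and their multivariable versions impose structure on the input matrix ([11]). High-gain observers recover exact-model performance when the sign is known ([12]). Dither ([13]) and test inputs ([14]) handle unknown directions by perturbing the control. We know of no earlier tracking guarantee for plain least squares, without probing, when the input matrix drifts through arbitrary orientations.

*4) Online regression:* Lemmas 1 and 2 are standard tools from linear bandits ([15]), used with sliding windows in [16]. The one-step loss identity in the proof of Lemma 4 is also standard (see [17]). The idea that failed steps improve a model appears as self-correcting geometry in derivative-free optimization ([18]). Our new ingredients are the boundary argument (Lemma 3), the induction that it closes, and the analysis of a window containing an impact (Lemma 4).

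### B. Conventions

Norms are Euclidean for vectors and spectral for matrices, and $\|a\|_V^2=a^\top Va$. We write $u'=[u;1]$ for $u$ with a one appended. A bar marks a nominal quantity, a tilde marks a learned one, and true quantities are unmarked. Intervals of timesteps consist of integers. The notation $\tilde O$ hides logarithmic factors.

## II. METHOD

### A. Drifting Dynamics and Input Constraints

At timesteps $t=1,\dots,T$, the output $y\in\mathbb R^m$ obeys $\ddot y_t=\alpha_tu_t+\beta_t$. The input lies in a known compact set $\mathcal U_t\subset\mathbb R^m$, contained in the ball $\|u\|\le B$. An outer loop, such as PD control, requests an acceleration $v_t$. Define the true and nominal *error maps*

$$f_t(u)=\alpha_tu+\beta_t-v_t,\qquad \bar f_t(u)=\bar\alpha_tu+\bar\beta_t-v_t.$$

The controller knows $\bar f_t$, and wants the acceleration error $e_t=f_t(u_t)$ to be small. The unknown residual is $A_t=[\alpha_t-\bar\alpha_t,\ \beta_t-\bar\beta_t]$, so that $f_t(u)=\bar f_t(u)+A_tu'$.

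Subtracting the nominal prediction from the measured acceleration gives the label

$$z_t=A_tu_t'+w_t+d_t. \tag{1}$$

Here $d_t$ is arbitrary with $\|d_t\|\le\nu$, and $w_t$ is random noise. For some filtration $(\mathcal F_t)$, the input $u_t$ is $\mathcal F_{t-1}$-measurable and $w_t$ is $\mathcal F_t$-measurable. Each coordinate of the noise satisfies $\mathbb E[e^{aw_{t,i}}\mid\mathcal F_{t-1}]\le e^{a^2\sigma^2/2}$ for all real $a$. The plant, the request and the constraints may depend on the entire past, and in particular on the robot's state.

### B. Learning and Control

Fix a window size $k$ and a ridge parameter $\lambda>0$. With $\phi_s=u_s'$ and $W_t=\{s\ge1:t-k\le s<t\}$, let

$$V_t=\lambda I+\sum_{s\in W_t}\phi_s\phi_s^\top,\qquad \tilde A_t=\sum_{s\in W_t}z_s\phi_s^\top V_t^{-1}. \tag{2}$$

The learned error map is $\tilde f_t(u)=\bar f_t(u)+\tilde A_tu'$. The first $k$ steps are a *warm-up*, during which any controller may run, for example the nominal one. Afterwards,

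$$u_t\in\operatorname*{argmin}_{u\in\mathcal U_t}\|\tilde f_t(u)\|. \tag{3}$$

If the minimum is positive, we take a minimizer on the boundary of $\mathcal U_t$. This only breaks ties. An interior minimizer with positive value forces the linear part of $\tilde f_t$ to be singular, and we can then move along its kernel to the boundary.

Rule (3) is the tracking program of [1] without the penalty on control effort. It adds no probing signal and never alters the estimate.

### C. Theoretical Analysis

Fix $\gamma>0$ and $\theta\in(0,1)$.

*Assumption 1 (margin):* Each $\alpha_t$ is invertible, and every $u\in\mathbb R^m$ with $\|f_t(u)\|<\gamma$ belongs to $\mathcal U_t$. Also, $\|A_t\|\le S$, and $\|f_t(u)\|\le D$ for $\|u\|\le B$.

*Assumption 2 (drift):* For $t\ge 2$ and $\|u\|\le B$, both $\|(A_t-A_{t-1})u'\|$ and $\|f_t(u)-f_{t-1}(u)\|$ are at most $\delta$.

*Assumption 3 (start):* During the warm-up, $\|e_t\|\le(1-\theta)\gamma$.

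Assumption 1 means that the actuators can deliver every acceleration within $\gamma$ of the request. Assumption 3 asks the initial controller to do better than this margin. None of the assumptions aligns $\alpha_t$ with $\bar\alpha_t$. The nominal matrix may have the wrong sign or be zero, and the true matrix may rotate through any number of full turns.

Let $p=m+1$ and $b^2=B^2+1$. For a failure probability $\zeta\in(0,1)$, define

$$\begin{aligned}
\Lambda&=p\log(2+kb^2/\lambda), & \rho&=\sigma\sqrt{m\big(\Lambda+2\log(mT/\zeta)\big)},\\
R&=\sqrt\lambda S+\rho+\sqrt k\,(k\delta+\nu), & M&=\max\{D,\ 2R/\theta\}.
\end{aligned} \tag{4}$$

If $\sigma=0$, we take $\rho=0$ and allow $T=\infty$ and $\zeta=0$.

**Theorem 1:** Suppose that Assumptions 1–3 hold, and that

$$E:=M\sqrt{2\Lambda/k}\ \le\ \theta\gamma/4. \tag{5}$$

Then with probability at least $1-\zeta$, every interval $\mathcal I\subset(k,T]$ of at most $k$ steps satisfies

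$$\frac1k\sum_{t\in\mathcal I}\|e_t\|^2\le E^2.$$

No excitation level enters (5). To read off a rate, fix the other constants, take $k=\lceil\delta^{-2/3}\rceil$, and suppose that $\nu\le\delta^{1/3}$. Then

$$E=O\Big(\delta^{1/3}\sqrt{\log k\,\log(T/\zeta)}\Big). \tag{6}$$

For small $\delta$, condition (5) therefore allows $\log(T/\zeta)$ to be as large as a constant times $k/\log k$. Without random noise, the guarantee holds forever.

The proof uses three lemmas, which are proved in the appendix. The first two hold for any $\mathcal F_{s-1}$-measurable covariates $\phi_s\in\mathbb R^p$ with $\|\phi_s\|\le b$. Write $\ell_t=\|\phi_t\|^2_{V_t^{-1}}$.

*Lemma 1:* On an event of probability at least $1-\zeta$, the following holds for all $t\le T$, all matrices $X$, and all vectors $r_s$ and $\phi$. If $\tilde X$ is the estimate (2) computed from the labels $X\phi_s+r_s+w_s$, then

$$\|(\tilde X-X)\phi\|\le\Big(\sqrt\lambda\|X\|+\rho+\Big(\sum_{s\in W_t}\|r_s\|^2\Big)^{1/2}\Big)\|\phi\|_{V_t^{-1}}.$$

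*Lemma 2:* (a) Every interval $\mathcal I$ of at most $k$ steps satisfies $\sum_{t\in\mathcal I}\min\{1,\ell_t\}\le2\Lambda$. (b) For nonempty $\mathcal G\subset W_t$, the mean $\phi_{\mathcal G}$ of the covariates over $\mathcal G$ satisfies $\|\phi_{\mathcal G}\|_{V_t^{-1}}\le|\mathcal G|^{-1/2}$.

*Lemma 3:* Let Assumption 1 hold, and let $u_t$ be chosen as in Subsection II-B from any affine map $\tilde f_t$. Suppose that some $\hat u$, which we call a *witness*, satisfies

$$\|f_t(\hat u)\|+\|\tilde f_t(\hat u)-f_t(\hat u)\|\le(1-\theta/2)\gamma.$$

Then $\|e_t\|\le(2/\theta)\,\|\tilde f_t(u_t)-f_t(u_t)\|$.

*Proof of Theorem 1:* We work on the event of Lemma 1. Call a step $t$ after the warm-up *regular* if $\|e_t\|^2\le M^2\min\{1,\ell_t\}$. By Lemma 2(a) and Cauchy–Schwarz, an interval $\mathcal I$ of at most $k$ regular steps satisfies

$$\sum_{t\in\mathcal I}\|e_t\|^2\le2\Lambda M^2,\qquad \sum_{t\in\mathcal I}\|e_t\|\le M\sqrt{2\Lambda|\mathcal I|}. \tag{7}$$

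It thus suffices to show that every $t>k$ is regular.

We claim that $t$ is regular whenever some nonempty $\mathcal G\subset W_t$ satisfies

$$\frac1{|\mathcal G|}\sum_{s\in\mathcal G}\|e_s\|+k\delta+\frac R{\sqrt{|\mathcal G|}}\le(1-\theta/2)\gamma. \tag{8}$$

Indeed, Lemma 1 with $X=A_t$ and $r_s=(A_s-A_t)u_s'+d_s$ gives

$$\|\tilde f_t(u)-f_t(u)\|\le R\|u'\|_{V_t^{-1}}\quad\text{for all }u. \tag{9}$$

Let $\hat u$ be the mean input over $\mathcal G$. Since $f_t$ is affine and $\|f_t(u_s)\|\le\|e_s\|+k\delta$, the first two terms of (8) bound $\|f_t(\hat u)\|$. By (9) and Lemma 2(b), the third term bounds the prediction error at $\hat u$. So $\hat u$ is a witness, and Lemma 3 with (9) gives $\|e_t\|\le(2R/\theta)\sqrt{\ell_t}$. Since also $\|e_t\|\le D$, the claim follows. It uses Assumption 2 only at steps $t-k+1,\dots,t$.

Now suppose that all steps in $(k,t)$ are regular, and take $\mathcal G=W_t$. Warm-up steps contribute at most $(1-\theta)\gamma$ to the mean in (8). The other steps contribute at most $E$, by (7). Moreover, $k\delta\le R/\sqrt k\le E/2$, because $\Lambda\ge1$. The left side of (8) is therefore at most $(1-\theta)\gamma+2E$, and (5) completes the induction. ∎

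### D. Impacts

Walking violates Assumption 2 at every foot strike. We call a step $\tau$ at which that assumption is waived an *impact*. Let $u^*$ be the zero of $f_{\tau-1}$, and let

$$c=\bar f_\tau(u^*)-\bar f_{\tau-1}(u^*),\qquad j=(A_\tau-A_{\tau-1})(u^*)'.$$

These are the jumps of the nominal map and of the residual at the operating point, and $f_\tau(u^*)=c+j$. The *size* of the impact is $\|c\|+\|j\|$. The input matrix itself may jump to any other that satisfies Assumption 1. The learner is not told about impacts and keeps its stale data.

**Theorem 2:** Fix $m,B,S,D,\gamma,\theta,\sigma,\lambda$, and $L,q>0$. There are $k_0$ and $C$, depending only on these, with the following property. Let $k\ge k_0$, $\delta\le Lk^{-3/2}$ and $\nu\le Lk^{-1/2}$. If $\sigma>0$, let $T/\zeta\le k^q$. Suppose that Assumptions 1–3 hold, apart from impacts of size at most $(1-\theta)\gamma$ at steps $\tau_1>2k$ and $\tau_{i+1}\ge\tau_i+2k$. Then with probability at least $1-\zeta$,

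$$\frac1k\sum_{t\in\mathcal I}\|e_t\|^2\le\frac{C\log^2k}{k}$$

for every interval $\mathcal I\subset(k,T]$ of at most $k$ steps that avoids all the sets $[\tau_i,\tau_i+k)$.

Thus the rate of Theorem 1 returns one window after each impact, and the threshold for impacts equals the threshold for the start.

Treating the jump as a bounded disturbance would not prove this. It would add a term of order $\sqrt k$ to $R$, and (5) would fail for large $k$. We instead show that the loop produces a new witness before the old data expire. In the following lemma and proof, $O(\cdot)$ and $o(1)$ refer to $k\to\infty$, uniformly given the fixed constants. In particular, $\Lambda=O(\log k)$ and $R,M=O(\sqrt{\log k})$.

*Lemma 4:* In the setting of Theorem 2, fix an integer $K\ge2$ with $\sqrt{K/(K-1)}\le1+\theta/4$. On the event of Lemma 1, let $\tau\le T-k$ be an impact such that all steps in $[\tau-k,\tau)$ are regular. Then there is an integer $n\ge k^{1/4}$ with $Kn\le\sqrt k$ such that the mean of $\|e_t\|$ over $[\tau+n,\tau+Kn)$ is at most $(1-3\theta/4)\gamma+o(1)$.

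*Proof of Theorem 2:* Condition (5) holds for large $k$, so all steps in $(k,\tau_1)$ are regular. Suppose that the $k$ steps before an impact $\tau\le T-k$ are regular, and take $n$ from Lemma 4. Consider in order the steps $t\ge\tau+k$ before the next impact. Criterion (8) applies to each of them.

If $t\le\tau+k+n$, the set $\mathcal G=[\tau+n,\tau+Kn)$ lies in $W_t$. It satisfies (8) by Lemma 4, since $k\delta+R/\sqrt n=o(1)$.

If $t>\tau+k+n$, take $\mathcal G=[t-n,t)$. These steps are already known to be regular, so (7) makes the left side of (8) equal to $o(1)$.

Hence all these steps are regular, including the $k$ steps before the next impact. Induction over the impacts, together with (7), finishes the proof. ∎

Both proofs are deterministic on the event of Lemma 1, and their conclusions up to step $t$ use the assumptions only up to step $t$. This lets us verify the assumptions along a closed-loop trajectory.

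## III. APPLICATIONS

We now consider a full-order biped, a quadruped controlled through contact forces, and residual models that depend on the state.

### A. Periodic Gaits for Bipedal Locomotion

Let the state follow $\dot x=F(x)+G(x)u$ until it reaches a closed set $\mathcal H$, where it jumps to $\Delta(x)$. Let $f(x,u)=\alpha(x)u+\beta(x)-v(x)$, and define $\bar f(x,u)$ likewise. All these maps are locally Lipschitz, and the compact input set $\mathcal U$ is fixed. The robot may be underactuated, provided that it has one output per actuator.

The exact-model controller is $u^*(x)=\alpha(x)^{-1}(v(x)-\beta(x))$. Designs that give it a stable gait are well developed ([19]).

*Assumption 4:* Under $u^*$, the robot has a periodic gait that flows from $x^+$ to $x^-$ in time $s^\circ$, with $\Delta(x^-)=x^+$ and $\alpha$ invertible along the way. For some $\gamma_0>0$:

1. The gait meets $\mathcal H$ only at its endpoint $x^-$. Near that point $\mathcal H$ is a $C^1$ hypersurface, and the gait is transversal to it.
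2. The point $x^+$ is a locally exponentially stable fixed point of the map $\Pi$ that sends a nearby state to the next post-impact state under $u^*$.
3. At every state $x$ on the gait, $\|f(x,u)\|<\gamma_0$ implies $u\in\mathcal U$.
4. The jump from $x^-$ to $x^+$ has size less than $\gamma_0$. The warm-up uses a continuous feedback $\bar u(x)\in\mathcal U$ with $\|f(x^+,\bar u(x^+))\|<\gamma_0$.

For any given gait, nominal model and warm-up feedback, the last two items hold once $\mathcal U$ contains a large enough ball.

**Theorem 3:** Let Assumption 4 hold, and fix $\lambda,q>0$ and $\sigma\ge0$. Run (2)–(3) with sampling period $h$, zero-order hold, exact state measurements, $k=\lceil h^{-2/3}\rceil$, and labels (1) with $\nu\le h^{1/3}$. There are $C,\epsilon_0>0$ and $\kappa\in(0,1)$ such that the following holds for all small $h$ and all initial states with $\|x_0-x^+\|\le\epsilon_0$. With probability at least $1-h^q$, for every $i\le h^{-q}$ the robot completes its $i$th stride, and the post-impact state satisfies

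$$\|x_i-x^+\|\le C\kappa^i\|x_0-x^+\|+Ch^{1/3}\log(1/h).$$

If $\sigma=0$, this holds for all $i$.

The proof is in the appendix. It combines Theorem 2 with the robustness of hybrid periodic orbits to small inputs (cf. [20]).

### B. Contact Forces for Quadrupedal Locomotion

In the quadrupedal model of [1], the covariate is the net wrench of the contact forces. We take this wrench as $u$, and let $\mathcal U_t$ be the set of wrenches that the stance legs can produce within their friction and force limits. The error map is then square, even though the foot forces are redundant.

Theorem 1 requires no continuity of $\mathcal U_t$. A change of stance that only changes this set is therefore not an impact. The margin does require $\mathcal U_t$ to have an interior. When only two point feet are on the ground, this excludes the full six-dimensional model, but not the translational one.

### C. State-Dependent Residual Models

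Replace $u'$ by a known feature vector $\varphi_t(u)\in\mathbb R^p$ that is affine in $u$ and may depend on the state. Thus $f_t(u)=\bar f_t(u)+A_t\varphi_t(u)$, the covariates in (1) and (2) are $\phi_s=\varphi_s(u_s)$, and $\tilde f_t(u)=\bar f_t(u)+\tilde A_t\varphi_t(u)$. Let the warm-up last $n\le k$ steps.

**Theorem 4:** Let Assumptions 1 and 3 hold. For $\|u\|\le B$, suppose that $\|\varphi_t(u)\|\le b$, and that $f_t(u)$ and $\varphi_t(u)$ change by at most $\delta$ per step. Suppose also that $\|(A_s-A_t)\phi_s\|\le\omega$ for $s\in W_t$. Define the quantities in (4) with $\omega$ in place of $k\delta$. If

$$\frac{M\sqrt{2\Lambda}+R}{\sqrt n}+n\delta\Big(1+\frac R{\sqrt\lambda}\Big)\le\frac{\theta\gamma}2, \tag{10}$$

then with probability at least $1-\zeta$, every interval $\mathcal I\subset(n,T]$ of at most $k$ steps satisfies $\sum_{t\in\mathcal I}\|e_t\|^2\le2\Lambda M^2$.

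*Proof:* Lemma 1 gives (9) with $\varphi_t(u)$ in place of $u'$. Suppose that all steps in $(n,t)$ are regular, and let $\hat u$ be the mean of the last $n$ inputs. By Assumption 3 and (7),

$$\|f_t(\hat u)\|\le(1-\theta)\gamma+M\sqrt{2\Lambda/n}+n\delta.$$

The vector $\varphi_t(\hat u)$ is within $n\delta$ of the mean of the last $n$ covariates. So Lemma 2(b) gives $\|\varphi_t(\hat u)\|_{V_t^{-1}}\le n^{-1/2}+n\delta/\sqrt\lambda$. By (10), $\hat u$ is a witness, and $t$ is regular as before. The conclusion follows from (7). ∎

Two cases are worth noting. In both, Assumptions 1 and 3 hold, $\delta=O(h)$, $\nu=0$, and $T/\zeta$ is polynomial in $1/h$. Then (10) holds for small $h$ with $n=\lceil h^{-1/2}\rceil$.

- If $A_t$ is constant, take $\omega=0$ and $k=T$. This is adaptive feedback linearization by plain ridge regression. Its total squared acceleration error after warm-up is $O(\log^2(1/h))$.
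- Suppose that the residual is a $C^r$ function of a state that stays in a compact convex set and moves by $O(h)$ per step. As features, multiply $u'$ by the monomials of degree less than $r$ in the state. Let $A_t$ represent the Taylor polynomial at the current state, so that $\omega=O((kh)^r)$. With $k=\lceil h^{-2r/(2r+1)}\rceil$, the root mean square error per window is $O(h^{r/(2r+1)}\log(1/h))$. The exponent does not depend on the dimension of the state.

## IV. OPTIMALITY RESULTS

### A. The Rate

The following bound is a standard two-point argument ([21]). Compared with (6), it shows that at a fixed noise level, knowing the input matrix and being free to probe can improve the dependence on $\delta$ only by logarithms.

**Theorem 5:** Let $m=1$, $\mathcal U_t=[-2,2]$, $\bar f_t(u)=u$ and $\nu=0$. Let the noise be independent $N(0,\sigma^2)$ with $\sigma>0$, and let $\delta$ be small enough. Consider any controller that observes the plant only through the labels, and any interval $\mathcal I$ of at least $4(\sigma/\delta)^{2/3}$ steps. There is a plant with $\alpha_t=1$, satisfying Assumptions 1 and 2 with $\gamma=S=1$ and $D=3$, on which

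$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\,e_t^2\ge\frac{\sigma^{4/3}\delta^{2/3}}{400}.$$

*Proof:* Let $n=\lfloor(\sigma/\delta)^{2/3}/2\rfloor$. For small $\delta$ we have $n\ge(\sigma/\delta)^{2/3}/4$ and $n\delta\le1/2$. Divide time into blocks of $2n$ steps. Take $f_t(u)=u+\beta_t$, where $\beta_t=\pm\delta\min\{i,2n-i\}$ at the $i$th step of a block, with an independent uniform sign for each block.

The labels $\beta_t+w_t$ do not depend on the inputs. Within a block, their laws under the two signs have relative entropy at most $4n^3\delta^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $u_t\beta_t\ge0$ with probability at least $1/4$, and $\mathbb E e_t^2\ge\beta_t^2/4$.

The mean of $\beta_t^2$ over a block is at least $n^2\delta^2/3$, and complete blocks cover at least half of $\mathcal I$. Some choice of signs therefore gives mean squared error at least $n^2\delta^2/24$. ∎

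### B. The Thresholds

Call a controller *passive* if, as long as all its labels have been zero, it applies a least-norm minimizer of $\|\bar f_t\|$ over $\mathcal U_t$. Such a controller trusts a model that has never been contradicted. Its memory and learning rule are otherwise arbitrary. In parts (a) and (b) below, the minimizer is unique, so (2)–(3) with the nominal warm-up is passive for every $k$ and $\lambda$.

**Theorem 6:** Let $\sigma=\nu=0$.

(a) There is a constant plant satisfying Assumption 1 on which every passive controller has $\|e_t\|=\gamma$ for all $t$.

(b) For every $\epsilon>0$, there is a plant satisfying Assumption 1 that is constant except for one impact of size at most $(1+\epsilon)\gamma$, at any chosen time. After the impact, every passive controller has $\|e_t\|>\gamma$ forever.

(c) For every $\delta\in(0,1)$, there is a plant with two inputs and one output that satisfies Assumption 2 and has $f_t(\mathcal U_t)\supset[-1,1]$. On it, every passive controller has $e_t=0$ for $t\le1/\delta$, and $e_t=1$ for $t\ge2/\delta$.

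So $\gamma$ is the exact threshold for passive learning, both at the start and at impacts. The restriction to square plants also cannot simply be dropped.

*Proof:* (a) Take $\mathcal U_t=[-1,1]$, $f_t(u)=\gamma u$ and $\bar f_t(u)=\gamma(2-u)$. The nominal minimizer is $u=1$, where the two maps agree. All labels are therefore zero, and the input never changes.

(b) Take $\mathcal U_t=[-1,1]^2$ and $0<a\le1/4$. Let $u^*=(1-a^2/2,\,2a)$ and $u^\dagger=(1,a)$. Before the impact, let $f_t(u)=\bar f_t(u)=(2\gamma/a^2)(u-u^*)$. From the impact on, let

$$f_t(u)=\gamma u,\qquad \bar f_t(u)=\gamma\big(2+a^2-u^{(1)}-au^{(2)},\ u^{(2)}\big).$$

Assumption 1 holds throughout. The two new maps agree at both $u^*$ and $u^\dagger$. Hence $j=0$, and the impact has size $\gamma\|u^*\|\le\gamma\sqrt{1+4a^2}$, which is at most $(1+\epsilon)\gamma$ for small $a$.

The strictly convex function $\frac12\|\bar f_t\|^2$ has gradient $(-\gamma^2,0)$ at $u^\dagger$, so $u^\dagger$ is its unique minimizer on the square. A passive controller thus applies $u^*$ before the impact and $u^\dagger$ afterwards, and sees only zero labels. Its error stays at $\gamma\sqrt{1+a^2}$.

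(c) Take $\mathcal U_t=[-1,1]^2$, $\bar f_t(u)=u^{(1)}+\min\{\delta t,2\}$ and $f_t(u)=\bar f_t(u)+2u^{(2)}$. The least-norm minimizer has $u^{(2)}=0$, so all labels are zero. The error is $\max\{0,\min\{\delta t,2\}-1\}$. ∎

## V. DISCUSSION

For square plants with an actuator margin, we have confirmed the bootstrapping picture proposed in [1]. From a start within the margin, sufficiently gradual change can be followed through any orientation of the input matrix. Abrupt changes are survived up to a sharp threshold. The learner needs only to predict well along its own trajectory and to remember one good input.

The results have limits. They bound errors on average over a window, so isolated saturated inputs may occur. With random noise, the horizon is finite. Our constants do not certify the window $k=100$ used in [1], and the $k_0$ in Theorem 2 is very large. We do not cover the effort terms in the controllers of [1], including the minimum-torque objective of its bipedal controller. Correlated noise, such as that from differencing velocities, is covered only through $\nu$. Finally, Theorem 5 concerns acceleration error, and does not show that the gait error in Theorem 3 is optimal.

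## APPENDIX

### A. Proofs

*1) Proof of Lemma 1:* We use Theorem 1 of [15]. It states that, for scalar conditionally $\sigma$-sub-Gaussian noise $\eta_s$, predictable vectors $\phi_s$, and $V=\lambda I+\sum_s\phi_s\phi_s^\top$, with probability at least $1-\zeta'$,

$$\Big\|\sum_s\eta_s\phi_s\Big\|^2_{V^{-1}}\le\sigma^2\big(\log\det(V/\lambda)+2\log(1/\zeta')\big).$$

Apply this to each window and each noise coordinate, with $\zeta'=\zeta/(mT)$. Since $\log\det(V_t/\lambda)\le\Lambda$, a union bound gives $\|\sum_{s\in W_t}w_s\phi_s^\top V_t^{-1/2}\|\le\rho$ for all $t\le T$. Next,

$$(\tilde X-X)V_t^{1/2}=\Big(-\lambda X+\sum_{s\in W_t}w_s\phi_s^\top+\sum_{s\in W_t}r_s\phi_s^\top\Big)V_t^{-1/2}.$$

The first term has norm at most $\sqrt\lambda\|X\|$. The matrix $\Phi$ with rows $\phi_s^\top$ satisfies $\|\Phi V_t^{-1/2}\|\le1$, so the third term has norm at most $(\sum_s\|r_s\|^2)^{1/2}$. Multiplying by $V_t^{-1/2}\phi$ proves the lemma. ∎

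*2) Proof of Lemma 2:* For (a), let $Z_t=\lambda I+\sum_{s\in\mathcal I,\,s<t}\phi_s\phi_s^\top$. For $t\in\mathcal I$ we have $Z_t\preceq V_t$, so

$$\min\{1,\ell_t\}\le2\log\big(1+\|\phi_t\|^2_{Z_t^{-1}}\big)=2\log\frac{\det Z_{t+1}}{\det Z_t}.$$

The sum telescopes to at most $2\Lambda$.

For (b), Cauchy–Schwarz gives $V_t\succeq|\mathcal G|\phi_{\mathcal G}\phi_{\mathcal G}^\top$. Evaluating both quadratic forms at $V_t^{-1}\phi_{\mathcal G}$ gives the bound. ∎

*3) Proof of Lemma 3:* Since $\|f_t(\hat u)\|<\gamma$, the witness is feasible. Hence

$$\|\tilde f_t(u_t)\|\le\|\tilde f_t(\hat u)\|\le(1-\theta/2)\gamma.$$

If $\tilde f_t(u_t)=0$, the conclusion is immediate. Otherwise $u_t$ is on the boundary of $\mathcal U_t$. The set $\{u:\|f_t(u)\|<\gamma\}$ is open and contained in $\mathcal U_t$, so $\|e_t\|\ge\gamma$. Therefore

$$\|\tilde f_t(u_t)-f_t(u_t)\|\ge\|e_t\|-(1-\theta/2)\gamma\ge(\theta/2)\|e_t\|.\qquad∎$$

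*4) Proof of Lemma 4:* We reduce the effect of the jump to a scalar regression, and then find a time scale on which forgetting hardly affects that regression.

*Step 1: The old inputs are concentrated.* The ellipsoid $\{u:\|f_{\tau-1}(u)\|<\gamma\}$ has center $u^*$ and lies in the ball of radius $B$. Hence $\|u^*\|\le B$ and $\|\alpha_{\tau-1}^{-1}\|\le B/\gamma$. For $s\in W_\tau$, this gives $\|u_s-u^*\|\le(B/\gamma)(\|e_s\|+k\delta)$. By (7),

$$Q:=\sum_{s\in W_\tau}\|u_s-u^*\|^2=O(\log^2k). \tag{11}$$

*Step 2: The jump acts through one scalar regression.* Let $t=\tau+i$ with $0\le i\le\sqrt k$. Split $W_t$ into the old steps $\mathcal O_i=[t-k,\tau)$ and the new steps $\mathcal N_i=[\tau,t)$. For large $k$, $|\mathcal O_i|\ge k/2$. Define

$$P_i=\lambda I+\sum_{s\in\mathcal O_i}\phi_s\phi_s^\top,\qquad J_i(g)=g^\top P_ig+\sum_{s\in\mathcal N_i}(1-g^\top\phi_s)^2.$$

Thus $J_i$ is the ridge loss for fitting the indicator of the new steps. Its minimizer is $g_i=V_t^{-1}\sum_{s\in\mathcal N_i}\phi_s$. Its minimum satisfies $0\le J_i^*\le J_i(0)=i$, and $J_i(g)=J_i^*+\|g-g_i\|^2_{V_t}$.

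Define $X$ by $Xu'=A_tu'-j$, and subtract $j$ from the labels of the new steps. The resulting labels have the form $X\phi_s+r_s+w_s$, and their ridge estimate is $\tilde A_t-jg_i^\top$. For new steps, $r_s=(A_s-A_t)\phi_s+d_s$. For old steps,

$$r_s=(A_s-A_{\tau-1})\phi_s+(A_\tau-A_t)\phi_s-(A_\tau-A_{\tau-1})\big(\phi_s-(u^*)'\big)+d_s.$$

Hence $(\sum_s\|r_s\|^2)^{1/2}\le\sqrt k(k\delta+\nu)+2S\sqrt Q$. Since $\|X\|\le S+\gamma$, Lemma 1 and (11) give $R_1=O(\log k)$ such that, for all $u$,

$$\big\|\tilde f_t(u)-f_t(u)+(1-g_i^\top u')j\big\|\le R_1\|u'\|_{V_t^{-1}}. \tag{12}$$

*Step 3: The error at one step.* Let $\hat u$ be the mean input over $\mathcal O_i$. Then $\|\hat u-u^*\|^2\le2Q/k$. Assumption 1 gives $\|\alpha_t\|\le D/B$, so $f_t(\hat u)=c+j+o(1)$. In particular, $\hat u$ is feasible for large $k$. Also,

$$(g_i^\top\hat u')^2\le\frac2k\,g_i^\top P_ig_i\le\frac{2i}k=o(1),\qquad \|\hat u'\|_{V_t^{-1}}\le\sqrt{2/k}.$$

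By (12), $\tilde f_t(\hat u)=c+o(1)$, and so $\|\tilde f_t(u_t)\|\le\|c\|+o(1)$. Write $\xi_i=1-g_i^\top\phi_t$. Applying (12) at $u_t$ yields

$$\|e_t\|\le\|c\|+|\xi_i|\,\|j\|+R_1\sqrt{\ell_t}+o(1). \tag{13}$$

*Step 4: A potential that accounts for forgetting.* Completing the square gives

$$\min_g\big[J_i(g)+(1-g^\top\phi_t)^2\big]=J_i^*+\frac{\xi_i^2}{1+\ell_t}.$$

Let $\pi_i=\det P_i$, which is nonincreasing in $i$. The eigenvalues of $P_i^{-1/2}P_{i+1}P_i^{-1/2}$ lie in $(0,1]$, so each is at least their product. Thus $P_{i+1}\succeq(\pi_{i+1}/\pi_i)P_i$, and

$$J_{i+1}(g)\ge\frac{\pi_{i+1}}{\pi_i}\big[J_i(g)+(1-g^\top\phi_t)^2\big].$$

Minimizing over $g$, we obtain

$$\frac{J_{i+1}^*}{\pi_{i+1}}\ge\frac{J_i^*}{\pi_i}+\frac{\xi_i^2}{(1+\ell_{\tau+i})\,\pi_i}.$$

For $Kn\le\sqrt k$, summing over $n\le i<Kn$ and using $\pi_i\le\pi_n$ gives

$$\sum_{i=n}^{Kn-1}\frac{\xi_i^2}{1+\ell_{\tau+i}}\le Kn\,\frac{\pi_n}{\pi_{Kn}}. \tag{14}$$

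*Step 5: Choice of scale.* Since $P_i\succeq\lambda I+(k/2)\hat u'(\hat u')^\top$ and $\|\hat u'\|\ge1$, we have $\pi_i\ge\lambda^mk/2$. In the other direction,

$$\phi_s\phi_s^\top\preceq2(u^*)'\big((u^*)'\big)^\top+2\|u_s-u^*\|^2I.$$

Summing over $W_\tau$ gives $\pi_0\le(\lambda+2Q)^m(\lambda+2Q+2kb^2)$. By (11), it follows that $\log(\pi_0/\pi_i)=O(\log\log k)$ for all $i\le\sqrt k$.

Consider the scales $n=\lceil k^{1/4}\rceil K^a$, for integers $a\ge0$ with $Kn\le\sqrt k$. Their number is at least a positive constant times $\log k$. Their terms $\log(\pi_n/\pi_{Kn})$ are nonnegative and sum to $O(\log\log k)$. So one of these scales has $\pi_n/\pi_{Kn}=1+o(1)$. Fix it.

By Lemma 2(a), at most $2\Lambda k^{1/8}=o(n)$ steps in $[\tau+n,\tau+Kn)$ have $\ell_t>k^{-1/8}$. Each has error at most $D$, so together they contribute $o(1)$ to the mean. On the remaining steps, $R_1\sqrt{\ell_t}=o(1)$, and (14) bounds the sum of $\xi_i^2$ by $(1+o(1))Kn$. By (13) and Cauchy–Schwarz, the mean error is at most

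$$\|c\|+\|j\|\sqrt{K/(K-1)}+o(1)\le(1-3\theta/4)\gamma+o(1).\qquad∎$$

*5) Proof of Theorem 3:* Near the gait, $\alpha^{-1}$ is bounded, so the sets $\{u:\|f(x,u)\|<\gamma_0\}$ are uniformly bounded. By continuity, we can choose $\gamma<\gamma_0$, $\theta\in(0,1)$, and a compact neighborhood $\mathcal K$ of the gait with two properties:

- Assumption 1 holds at every state in $\mathcal K$.
- In fixed neighborhoods of $x^-$ and $x^+$, all jumps from the first to the second have size at most $(1-\theta)\gamma$, and the warm-up error in the second obeys the same bound.

The speed is bounded in $\mathcal K$, so Assumption 2 holds there between impacts, with $\delta=O(h)=O(k^{-3/2})$.

Work on the event of Lemma 1, with $T=\lceil3s^\circ h^{-q-1}\rceil$ and $\zeta=h^q$, or with $T=\infty$ if $\sigma=0$. That lemma needs only bounded predictable inputs, which we extend by zero if the solution ceases to exist. Let $\epsilon=h^{1/3}\log(1/h)$.

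*Claim 1:* There is $\epsilon_1>0$ such that the following holds for small $h$. If $x_0,\dots,x_i$ are within $\epsilon_1$ of $x^+$, and stride $i+1$ is within the stated range, then that stride stays in $\mathcal K$ and lasts between $s^\circ/2$ and $2s^\circ$. The samples adjacent to its impact lie in the chosen neighborhoods. Moreover, $\|x_{i+1}-\Pi(x_i)\|=O(\epsilon)$, uniformly in $i$.

*Proof:* We use induction on $i$, and measure continuous time $s$ from the start of the stride. Write $\mathcal H=\{H=0\}$ near $x^-$. Let $\hat x(s)$ be the solution from $x_i$ under $u^*$, continued without a jump until time $s^\circ+a$. Choose $a>0$ small, and then $\epsilon_1$ small. Uniformly in $x_i$, the curve $\hat x$ then stays away from the boundary of $\mathcal K$, and away from $\mathcal H$ until time $s^\circ-a$. On $[s^\circ-a,s^\circ+a]$, the function $H(\hat x(s))$ has derivative bounded away from zero, and vanishes within $a/2$ of $s^\circ$.

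Follow the actual trajectory until it hits $\mathcal H$, leaves $\mathcal K$, or reaches time $s^\circ+a$. Up to this time, the hypotheses of Theorem 2 hold. Indeed, the warm-up lasts $kh=o(1)$, and by induction all earlier impacts have admissible size and are more than $2k$ samples apart.

The first $k$ samples of the stride have error at most $D$. The remaining $O(1/h)$ samples split into $O(1/(kh))$ windows, each with total error $O(\sqrt k\log k)$. While the input $u_t$ is held and no impact has intervened, $\|u_t-u^*(x(s))\|=O(\|e_t\|+h)$. The partial sampling interval at the start of the stride has length at most $h$. Therefore

$$\int\|u(s)-u^*(x(s))\|\,ds=O\big(kh+k^{-1/2}\log k\big)=O(\epsilon).$$

By Gronwall's inequality, $\|x(s)-\hat x(s)\|=O(\epsilon)$ up to the stopping time. So the trajectory cannot leave $\mathcal K$, and cannot hit $\mathcal H$ before time $s^\circ-a$. Since $|H(x(s))-H(\hat x(s))|=O(\epsilon)$ afterwards, it hits $\mathcal H$ within $O(\epsilon)$ of the crossing time of $\hat x$. The claim follows because $\Delta$ is Lipschitz, and the samples adjacent to the impact are within $O(h)$ of the states just before and after it. ∎

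The same transversality argument shows that $\Pi$ is Lipschitz near $x^+$. By exponential stability, there is $N$ such that $\|\Pi^N(x)-x^+\|\le\frac12\|x-x^+\|$ near $x^+$. For $x_i$ close enough to $x^+$, applying Claim 1 repeatedly gives $\|x_{i+l}-\Pi^l(x_i)\|=O(\epsilon)$ for $l\le N$. Hence

$$\|x_{i+N}-x^+\|\le\tfrac12\|x_i-x^+\|+O(\epsilon).$$

For small $\epsilon_0$ and $h$, these inequalities keep every $x_i$ within $\epsilon_1$ of $x^+$. Iterating them proves the theorem with $\kappa=2^{-1/N}$. ∎
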